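\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\lmu}{\underline{\mu}}
\newcommand{\bmu}{\overline{\mu}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Point-Mass Proof of Optimal Unbiased Estimation for Maximal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Jin and Peng, no unbiased estimator of the upper mean of a
maximal distribution exceeds the sample maximum, no unbiased estimator of the
lower mean falls below the sample minimum, and these two statistics are
themselves unbiased. We give a short proof which does not compute the joint
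distribution of the sample. It makes no use of continuity, and so applies to
all Borel estimators.\\

\textbf{Keywords:} sublinear expectation, maximal distribution, unbiased
estimator, point mass.
\end{abstract}

\section{Introduction}

Peng's theory of sublinear expectations \cite{P} describes situations in which
the probability governing the data is known only to lie in a family
$\{P_\theta\}_{\theta\in\Theta}$. The limit in its law of large numbers is the
maximal distribution $M_{[\lmu,\bmu]}$, so the estimation of $\lmu$ and $\bmu$
is a starting point for statistics in this setting. For an i.i.d.\ sample
$X=(X_1,\dots,X_n)$ from $M_{[\lmu,\bmu]}$, Jin and Peng
\cite[Theorem 24]{JP} identified $\max_iX_i$ and $\min_iX_i$ as the extreme
unbiased estimators.

Their proof first finds the whole joint distribution of the sample,
$\E[f(X)]=\max_{[\lmu,\bmu]^n}f$. This is done in \cite[Lemma 23]{JP} for
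Lipschitz $f$, by maximizing out one variable at a time and checking that each
partial maximum is again Lipschitz. To reach all continuous $f$, which their
definition of an estimator allows, a further argument is needed.

In this note, independence is applied only to the distance
$\sum_i|X_i-y_i|$ from the sample to a point $y\in[\lmu,\bmu]^n$. The smallest
mean of this distance is zero, so $X=y$ almost surely under some $P_\theta$.
Under that measure any statistic $f(X)$ has mean $f(y)$, and the theorem
follows.

The closest result we know is due to Li, Liu and Lu
\cite[Theorem 3.3 and (13)]{LLL}. For a weakly compact family on a Polish
space, they show that the event $\{X=y\}$ has upper probability one, by
approximating indicators with Lipschitz functions and using a sublinear
monotone convergence theorem. They apply this to maximum likelihood
estimation, and do not deduce the optimality theorem. Our Lemma \ref{lem} is a
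form of their observation, proved without approximation. Two other steps are
borrowed. The choice $\lmu=\min_iy_i$, $\bmu=\max_iy_i$ is that of \cite{JP},
and the use of the distance to $[\lmu,\bmu]$ as a test function appears in Li
and Peng \cite[Remark 4.2]{LP}.

Section 2 recalls the setting, and Section 3 contains the complete proof.
Section 4 is a supplement on spaces where no family $\{P_\theta\}$ is given.

\section{Preliminary}

\subsection{Sublinear expectations}

Let $\mathcal H$ be a linear space of real functions on a set $\Omega$, which
contains $\varphi(\xi_1,\dots,\xi_m)$ whenever $\xi_1,\dots,\xi_m\in\mathcal H$
and $\varphi$ is Lipschitz. A \textbf{sublinear expectation} is a monotone,
constant preserving, subadditive and positively homogeneous functional
$\E:\mathcal H\to\R$. It satisfies $\E[c+\xi]=c+\E[\xi]$ for $c\in\R$.

The theorem of Jin and Peng is stated in terms of a family
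$\{P_\theta\}_{\theta\in\Theta}$ of probability measures on
$\sigma(\mathcal H)$, with expectations $E_\theta$, such that
\begin{equation}\label{rep}
\E[\xi]=\max_{\theta\in\Theta}E_\theta[\xi],\qquad \xi\in\mathcal H.
\end{equation}
We work in the same setting. (Such a family exists if $\E$ is regular, that
is, if $\xi_k\downarrow0$ in $\mathcal H$ implies $\E[\xi_k]\to0$; see
\cite[Section 1.2]{P} or \cite[Theorem 5]{JP}.) A property holds
\textbf{quasi surely} if it holds almost surely under every $P_\theta$. If
$\xi\notin\mathcal H$ is integrable under every $P_\theta$, then $\E[\xi]$
stands, as usual, for $\sup_\theta E_\theta[\xi]$.

\subsection{Independence and maximal distributions}

\begin{definition}\label{def}
A random variable $\eta\in\mathcal H$ is \textbf{independent} of
$\xi\in\mathcal H^m$ if
\[
\E[\varphi(\xi,\eta)]=\E\big[\E[\varphi(x,\eta)]_{x=\xi}\big]
\]
for all Lipschitz $\varphi$ on $\R^{m+1}$. It has the
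\textbf{maximal distribution} $M_{[\lmu,\bmu]}$ if
\[
\E[\varphi(\eta)]=\max_{\lmu\le t\le\bmu}\varphi(t)
\]
for all Lipschitz $\varphi$ on $\R$.
\end{definition}

\section{Main result}

Fix $n\ge1$. For each pair of real numbers $\lmu\le\bmu$ we are given an
i.i.d.\ sample $X=(X_1,\dots,X_n)$ from $M_{[\lmu,\bmu]}$. This means that
each $X_k$ has this distribution and, for $k\ge2$, is independent of
$(X_1,\dots,X_{k-1})$. The underlying space, $\E$ and $\{P_\theta\}$ may all
depend on the pair.

\begin{definition}
Let $f:\R^n\to\R$ be a Borel function. We call $f(X)$ \textbf{unbiased for the
upper mean} if $\E[f(X)]$ is defined and equals $\bmu$ for every pair
$\lmu\le\bmu$. We call it \textbf{unbiased for the lower mean} if $-\E[-f(X)]$
is defined and equals $\lmu$ for every such pair.
\end{definition}

For continuous $f$ this is \cite[Definition 22]{JP}. We need one lemma.

\begin{lemma}\label{lem}
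For every $y\in[\lmu,\bmu]^n$ there is a $\theta\in\Theta$ with
$P_\theta(X=y)=1$.
\end{lemma}

\begin{proof}
Put $D_k=\sum_{i\le k}|X_i-y_i|$. Since $y_k\in[\lmu,\bmu]$, we have
$\E[-|X_k-y_k|]=0$. Independence therefore gives
\begin{equation}\label{tel}
\E[-D_k]=\E\big[-D_{k-1}+\E[-|X_k-y_k|]\big]=\E[-D_{k-1}],\qquad 2\le k\le n,
\end{equation}
so $\E[-D_n]=\E[-D_1]=0$. By (\ref{rep}), $E_\theta[D_n]=0$ for some $\theta$,
and then $X=y$ almost surely under $P_\theta$.
\end{proof}

We can now prove the theorem.

\begin{theorem}[Jin and Peng]\label{thm}
Let $X_1,\dots,X_n$ be an i.i.d.\ sample from $M_{[\lmu,\bmu]}$, where
$\lmu\le\bmu$ are unknown. Then
\begin{equation}\label{qs}
\lmu\le\min_iX_i\le\max_iX_i\le\bmu\qquad\text{quasi surely}.
\end{equation}
The statistic $\max_iX_i$ is unbiased for the upper mean, and $\min_iX_i$ is
unbiased for the lower mean. They are respectively the largest and the
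smallest such estimators: if $f(X)$ is unbiased for the upper mean and $g(X)$
for the lower mean, then
\[
f(y)\le\max_iy_i\quad\text{and}\quad g(y)\ge\min_iy_i
\qquad\text{for all }y\in\R^n.
\]
\end{theorem}

\begin{proof}
The distance $d$ to the interval $[\lmu,\bmu]$ is Lipschitz, so
$E_\theta[d(X_i)]\le\E[d(X_i)]=0$ for all $\theta$ and $i$. This proves
(\ref{qs}). Both statistics are then unbiased, because
\[
\bmu=\E[X_1]\le\E[\max_iX_i]\le\bmu,\qquad
-\lmu=\E[-X_1]\le\E[-\min_iX_i]\le-\lmu.
\]

Given $y\in\R^n$, take the parameters $\lmu=\min_iy_i$ and $\bmu=\max_iy_i$,
and take $\theta$ from Lemma \ref{lem}. Then
\begin{align*}
f(y)&=E_\theta[f(X)]\le\E[f(X)]=\max_iy_i,\\
g(y)&=E_\theta[g(X)]\ge-\E[-g(X)]=\min_iy_i,
\end{align*}
as claimed.
\end{proof}

\section{General sublinear expectation}

Nothing in this section is needed for Theorem \ref{thm}. Its purpose is to
show that optimality comes from the identity (\ref{tel}), and does not depend
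on the representation (\ref{rep}). Without a family $\{P_\theta\}$, assertion
(\ref{qs}) has no meaning. The other assertions still make sense if estimators
are taken from the class of test functions, so that $f(X)\in\mathcal H$.

\begin{proposition}
On any sublinear expectation space, the assertions of Theorem \ref{thm} other
than \textup{(\ref{qs})} hold for Lipschitz estimators. They hold for
continuous estimators if ``Lipschitz'' is replaced by ``continuous'' in the
assumption on $\mathcal H$ and in Definition \ref{def}.
\end{proposition}

\begin{proof}
For unbiasedness, apply monotonicity and subadditivity to
\[
X_1\le\max_iX_i\le\bmu+\sum_id(X_i),\qquad
-X_1\le-\min_iX_i\le-\lmu+\sum_id(X_i).
\]
Now let $f$ be a test function, let $y\in\R^n$, and take $\lmu=\min_iy_i$ and
$\bmu=\max_iy_i$. In the Lipschitz case put $w(r)=Lr$, where $L$ is a
Lipschitz constant of $f$. In the continuous case put
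$w(r)=\max_{u\in[-1,1]^n}|f(y+ru)-f(y)|$, which is continuous because $f$ is
uniformly continuous on compact sets. In both cases $w\ge0$, $w(0)=0$ and
\[
|f(X)-f(y)|\le W:=\sum_iw(|X_i-y_i|).
\]
The computation (\ref{tel}), with $w(|X_i-y_i|)$ in place of $|X_i-y_i|$,
gives $\E[-W]=0$. Hence $\E[\pm f(X)]\ge\E[\pm f(y)-W]=\pm f(y)$. If $f(X)$ is
unbiased for the upper mean, the plus sign gives $f(y)\le\max_iy_i$. If it is
unbiased for the lower mean, the minus sign gives $f(y)\ge\min_iy_i$.
\end{proof}

\end{document}
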